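\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Learning Minimum Volume Sets by Max-Margin Imitation:\\
Optimal Rates and the Learning Curve of the Kernel SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearest neighbor anomaly detector can be made fast by training a max-margin kernel machine to imitate its quantized ranks. The resulting classes have no label noise away from their boundaries, and no gap between them. We determine how well kernel machines learn such classes. With a fixed Mat\'ern kernel of Sobolev order $s=(d+\xi)/2>3/2$, the ranking SVM attains the minimax rate
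\[
n^{-(d-1+\xi)/(3d-3+\xi)}
\]
with no logarithmic factor. This is the classical rate for sets whose boundaries have smoothness $s-1/2$. For $d\ge3$ and $\xi<d-1$ it is also the exact order of the error of the ordinary hard-margin SVM on every smooth boundary, even a hyperplane. This proves the exponent that Paccolat, Spigler and Wyart predicted by a scaling argument. For anomaly detection it follows that nearest neighbor ranks of accuracy $\eps$ can be turned into minimum volume sets of accuracy $O(\eps)$ that need only $O(\eps^{-(d-1)/(s-1/2)})$ kernel evaluations per test point. The key step is a weighted bound on the dual variables, which gives the learned function the complexity of a function of $d-1$ variables.
\end{abstract}

\section{Introduction}

An anomaly detector at false alarm level $\alpha$ accepts a test point if it falls in a region that carries mass $1-\alpha$ of the nominal distribution. When nothing is known about the anomalies, the natural target is the region of least volume \cite{SN}. Nearest neighbor statistics estimate this region \cite{Hero,ZS}, but they consult the whole training set at test time. Root, Saligrama and Qian \cite{RSQ} therefore quantize the $K$-nearest neighbor ($K$-NN) ranks into a few classes and train a ranking SVM to imitate them. In their experiments the imitation is as accurate as the original and much cheaper to evaluate. Their analysis concerns consistency and false alarms. It leaves open how accurate the imitation is and how small it can be.

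The imitation problem has a special structure. The labels are deterministic except in a thin layer, yet neighboring classes touch, so the margin tends to zero as the sample grows. We solve this problem for Mat\'ern kernels, a family that includes the Laplace kernel. Let the kernel generate the Sobolev space $H^s(\R^d)$, and put
\begin{equation}\label{rate}
\xi=2s-d,\qquad \gamma=s-\tfrac12,\qquad
\eps_n=n^{-\gamma/(\gamma+d-1)}=n^{-(d-1+\xi)/(3d-3+\xi)} .
\end{equation}
The regularized ranking SVM has error $O(\eps_n)$, and no method does better in the worst case (Theorems \ref{main} and \ref{minimax}). If $d\ge 3$ and $\xi<d-1$, the hard-margin SVM, which has nothing to tune, has error of order exactly $\eps_n$ on each smooth boundary (Theorem \ref{hard}). When the labels come from $K$-NN ranks, the imitation keeps their accuracy and can be pruned to $o(n^{4/(d+4)})$ support vectors (Theorem \ref{knn}).

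The estimation of sets with smooth boundaries has a long history. Korostelev and Tsybakov \cite{KT} and Mammen and Tsybakov \cite{MT} found the rate $n^{-\gamma/(\gamma+d-1)}$ for boundaries of smoothness $\gamma$. Their estimators search directly over boundaries. Rates of this kind are also known for empirical risk minimization over neural networks \cite{KOK,PV}, which is a non-convex problem. The theory of SVMs instead uses conditions on the noise and on the mass near the boundary \cite{SS}, and measures complexity by a ball in the reproducing kernel Hilbert space. In our setting, margin bounds \cite{Bar} combined with the entropy of a Sobolev ball \cite{BS} give $n^{-s/(s+d)}$. This is polynomially slower than $\eps_n$ for every $s>d/2$.

The closest work is that of Paccolat, Spigler and Wyart \cite{PSW}. They studied the hard-margin SVM on flat and spherical boundaries, with $0<\xi<2$ and a large bandwidth. They obtained the exponent in \eqref{rate} from a scaling argument and checked it numerically. We prove it for compactly supported data and any fixed bandwidth. To our knowledge, neither the upper nor the lower bound had been proved, and the minimax optimality of the SVM for smooth boundaries was not known.

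Several ideas below are borrowed. The two length scales in Section \ref{sec:hard} are those of \cite{PSW}. Interpolation by disjoint bumps was used for Laplace kernel regression by Rakhlin and Zhai \cite{RZ}. The kernel expansion in Section \ref{sec:opt} is the one used in fast multipole methods \cite{FD}, and counting coefficients scale by scale goes back to \cite{BS}. Sparse approximation of kernel expansions appears in \cite{Bur,DR}. The main new ingredient is to test the optimality conditions against the function that defines the classes. This shows that almost all of the dual weight sits next to the boundary, which the norm alone does not reveal.

Section 2 sets up the problem. Section 3 proves the optimal rate and the pruning bound. Section 4 treats the hard margin. Section 5 returns to $K$-NN ranks and gives the anomaly detection algorithm.

\section{Problem Setting \& Motivation}

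Let $d\ge2$ and $\Omega=[0,1]^d$. The points $x_1,\dots,x_n$ are drawn independently from a distribution $P$ on $\Omega$ with density $f_0\le C_0$. Their empirical measure is $P_n$. Fix $\xi,\sigma>0$. The Mat\'ern kernel is $k(x-y)$, where
\begin{equation}\label{kernel}
k(x)=\int_0^\infty t^{\xi-1}e^{-t^2/\sigma^2}e^{-|x|^2/(4t^2)}\,dt .
\end{equation}
Its Fourier transform is a multiple of $(\sigma^{-2}+|\omega|^2)^{-s}$ with $s=(d+\xi)/2$. So its reproducing kernel Hilbert space $(H,\|\cdot\|)$ is $H^s(\R^d)$ with an equivalent norm. For $\xi=1$ the kernel is a multiple of $e^{-|x|/\sigma}$. \emph{We assume throughout that $s>3/2$}, which is automatic for $d\ge3$.

The targets are nested sets that divide $\Omega$ into $m\ge2$ classes. In Section \ref{sec:algo} they will be minimum volume sets of $P$.

\begin{defn}
Let $u\in H$ and $c_1<\dots<c_{m-1}$. Put $U_\ell=\{x\in\Omega:u(x)>c_\ell\}$, $\Gamma_\ell=\{x\in\Omega:u(x)=c_\ell\}$ and $\Gamma=\bigcup_\ell\Gamma_\ell$. The family $(U_\ell)$ is \emph{regular} if $\|u\|\le C_0$, $c_{\ell+1}-c_\ell\ge1/C_0$, each $\Gamma_\ell$ is nonempty, and
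\begin{itemize}
\item[(a)] $\dist(x,\Gamma_\ell)\le C_0|u(x)-c_\ell|$ for all $x\in\Omega$ and all $\ell$;
\item[(b)] for $0<r\le t$, the part of $\Gamma$ in any ball of radius $t$ can be covered by $C_0(t/r)^{d-1}$ balls of radius $r$.
\end{itemize}
\end{defn}

Nested sets bounded by disjoint smooth closed hypersurfaces inside the cube are regular for some $C_0$. So is a finite union of parallel slabs. The constants $C,c>0$ may change from line to line. Unless stated otherwise they depend only on $d,\xi,\sigma,m,C_0$. Write $D(x)=\dist(x,\Gamma)$ and $S_t=\{x\in\Omega:D(x)\le t\}$. Condition (b) gives
\begin{equation}\label{tube}
P(S_t)\le Ct,\qquad P\big(S_t\cap B(x,\rho)\big)\le Ct\rho^{d-1}\qquad(t,\rho>0).
\end{equation}

Each sample point has a label $Y_i\in\{0,\dots,m-1\}$. The labels are \emph{$\eps$-accurate} if, for all $i$ and $\ell$,
\[
u(x_i)>c_\ell+\eps\ \Rightarrow\ Y_i\ge\ell,\qquad
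u(x_i)\le c_\ell-\eps\ \Rightarrow\ Y_i<\ell .
\]
They are \emph{exact} if this holds with $\eps=0$. Apart from this condition the labels may depend on the whole sample in any way, as $K$-NN ranks do. The ranking SVM used in \cite{RSQ} is
\begin{equation}\label{svm}
\hat g_\lambda=\arg\min_{g\in H}\ \lambda\|g\|^2+R_n(g),\qquad
R_n(g)=\frac1{n^2}\sum_{Y_i>Y_j}\big(1-g(x_i)+g(x_j)\big)_+ .
\end{equation}
The hard-margin ranker $\hat g_0$ is the function of least norm with $R_n(g)=0$. Each $\hat g_\lambda$ is a linear combination of the functions $k(\cdot-x_i)$. Its \emph{support vectors} are the points with nonzero coefficient.

Let $y_{i\ell}=1$ if $Y_i\ge\ell$ and $y_{i\ell}=-1$ otherwise. The threshold $b_\ell$ is any value of $b$ that minimizes the number of \emph{margin violations},
\begin{equation}\label{viol}
\#\{i:\ y_{i\ell}(\hat g_\lambda(x_i)-b)\le 1/4\}.
\end{equation}
With these thresholds, the error of a function $g$ is
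\[
\err(g)=\max_\ell P\big(\{g>b_\ell\}\,\triangle\,U_\ell\big).
\]
For $m=2$ and $\lambda=0$, the midpoint of the gap between the two classes has no violations. With this choice of $b_1$, the set $\{\hat g_0>b_1\}$ is the decision region of the usual hard-margin SVM with offset.

\section{Imitating the Ranks at the Optimal Rate}\label{sec:opt}

\subsection{Accuracy and Size}

Put
\[
N=N(\eps)=\eps^{-(d-1)/\gamma}.
\]
This is the order of the $\eps$-entropy of functions of $d-1$ variables with smoothness $\gamma$. Note that $N\le n\eps$ exactly when $\eps\ge\eps_n$.

\begin{thm}\label{main}
Let $(U_\ell)$ be regular, let $\eps_n\le\eps\le1$, and set $\lambda=\eps^4$. With probability at least $1-2e^{-N}$, the following hold for all $\eps$-accurate labels simultaneously.
\begin{itemize}
\item[(i)] $\err(\hat g_\lambda)\le C\eps$.
\item[(ii)] There is a kernel expansion $\bar g$ on at most $CN$ of the support vectors of $\hat g_\lambda$ with $\|\bar g-\hat g_\lambda\|_\infty\le1/32$ and $\err(\bar g)\le C\eps$.
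\end{itemize}
\end{thm}

The proof uses the following sets in place of balls in $H$. For $A\ge1$, let $\G(A)$ consist of the functions $k*\nu$, where $\nu$ is a finitely supported signed measure on $\Omega$ with
\begin{equation}\label{class}
\int(\eps+D)\,d|\nu|\le A/\eps .
\end{equation}
There are three steps.
\begin{enumerate}
\item The ranker belongs to $\G(C)$.
\item The set $\G(A)$ has entropy $O(AN)$, and its members can be pruned to $O(AN)$ terms.
\item A member of $\G(A)$ with few margin violations has small error.
\end{enumerate}

\subsection{Theory: Proof of Theorem \ref{main}}

\begin{lem}[Location of the dual weight]\label{dual}
Let the labels be $\eps$-accurate, and let $\lambda\ge0$ and $B\ge1$. Suppose some $g^*\in H$ has $\|g^*\|\le B/\eps$ and $R_n(g^*)\le\lambda B^2/\eps^2$. Then $R_n(\hat g_\lambda)\le2\lambda B^2/\eps^2$ and $\hat g_\lambda\in\G(CB^2)$.
\end{lem}

\begin{proof}
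Write $\hat g=\hat g_\lambda$, and first let $\lambda>0$. Comparison with $g^*$ gives $\lambda\|\hat g\|^2+R_n(\hat g)\le2\lambda B^2/\eps^2$. The subgradient condition for \eqref{svm} gives
\begin{equation}\label{rep}
\hat g=\sum_{Y_i>Y_j}a_{ij}\big(k(\cdot-x_i)-k(\cdot-x_j)\big),\qquad a_{ij}\ge0.
\end{equation}
Here $a_{ij}=0$ if $\hat g(x_i)-\hat g(x_j)>1$, and $a_{ij}=1/(2\lambda n^2)$ if $\hat g(x_i)-\hat g(x_j)<1$. Taking the inner product of \eqref{rep} with $\hat g$ yields $\sum a_{ij}=\|\hat g\|^2+R_n(\hat g)/(2\lambda)$. For $\lambda=0$, the Kuhn--Tucker conditions give \eqref{rep} with $\sum a_{ij}=\|\hat g\|^2\le\|g^*\|^2$. In both cases
\[
\|\hat g\|^2\le\sum a_{ij}\le 2B^2/\eps^2 .
\]
Now take the inner product of \eqref{rep} with $u$:
\[
\sum a_{ij}\big(u(x_i)-u(x_j)\big)=\langle\hat g,u\rangle\le CB/\eps .
\]
If $Y_i\ge\ell>Y_j$, then $u(x_i)>c_\ell-\eps$ and $u(x_j)\le c_\ell+\eps$. By (a),
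\begin{equation}\label{pair}
D(x_i)+D(x_j)\le C_0\big(u(x_i)-u(x_j)+4\eps\big).
\end{equation}
Hence $\sum a_{ij}\big(2\eps+D(x_i)+D(x_j)\big)\le CB^2/\eps$. This is \eqref{class} for $\nu=\sum a_{ij}(\delta_{x_i}-\delta_{x_j})$.
\end{proof}

For the second step, fix an integer $M\ge\xi+d+1$. For a dyadic cube $Q\subset\Omega$, let $I_Q$ be interpolation by polynomials of degree less than $M$ in each variable. The nodes $z_{Q,a}$, $1\le a\le M^d$, form a fixed tensor grid scaled to $Q$. The Lagrange polynomials $L_{Q,a}$ sum to one and are bounded by $C$ on $Q$.

\begin{lem}\label{interp}
If $Q$ has side $r$, then for all $x\in\R^d$ and $y\in \overline Q$,
\[
\big|k(x-y)-I_Q[k(x-\cdot)](y)\big|\le Cr^\xi\big(1+\dist(x,Q)/r\big)^{-d-1}.
\]
\end{lem}

\begin{proof}
Let $\rho=\dist(x,Q)$. The operator $I_Q$ is bounded in the supremum norm and reproduces Taylor polynomials of degree less than $M$. So its error on $y\mapsto e^{-|x-y|^2/(4t^2)}$ is at most $C\min\{1,(r/t)^M\}e^{-\rho^2/(8t^2)}$. Integrating against $t^{\xi-1}dt$ as in \eqref{kernel} gives $C\min\{r^\xi,r^M\rho^{\xi-M}\}$.
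\end{proof}

We first treat measures that live in a single layer. Set $p_1=(d-1)/(2s-1)$ and $p_2=d/(2s)$. Both are less than one, and $N=\eps^{-2p_1}$.

\begin{lem}\label{layer}
Let $0<t\le2\sqrt d$, $\tau>0$ and $L\ge1$. Put $\Phi=L^{p_1}+t^{1-p_2}L^{p_2}$. Consider the finitely supported signed measures $\nu$ on $S_t$ with total variation at most $L\tau$.
\begin{itemize}
\item[(i)] The functions $k*\nu$ can be covered by $e^{C\Phi}$ balls of radius $\tau$ in the supremum norm.
\item[(ii)] For each such $\nu$ there is a measure $\bar\nu$ on at most $C\Phi$ of its atoms with $\|k*\nu-k*\bar\nu\|_\infty\le\tau$.
\end{itemize}
\end{lem}

\begin{proof}
By (b), the set $S_t$ meets at most $CW(r)$ dyadic cubes of side $r$, where $W(r)=r^{1-d}+tr^{-d}$. Let $j_0$ be the first $j\ge0$ with $L2^{-j\xi}\le W(2^{-j})$, and put $W_0=W(2^{-j_0})\ge 1$. If $j_0=0$, then $W_0\le C$. Otherwise the inequality fails at $j_0-1$, which gives $2^{j_0(2s-1)}\le CL$ and $t2^{2sj_0}\le CL$. In both cases $W_0\le C\Phi$. Define
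\[
\tau_j=c\tau(1+|j-j_0|)^{-2}
\]
with $c$ a small constant.

(i) For a cube $Q$ with parent $Q^+$, let
\[
\varphi_{Q,a}(x)=k(x-z_{Q,a})-I_{Q^+}[k(x-\cdot)](z_{Q,a}).
\]
For $Q=\Omega$ omit the second term. Since $I_QI_{Q^+}=I_{Q^+}$, telescoping over the scales gives
\[
k*\nu=\sum_{j\ge0}\ \sum_{Q\text{ of side }2^{-j}}\ \sum_a w_{Q,a}\,\varphi_{Q,a},
\qquad w_{Q,a}=\int_QL_{Q,a}\,d\nu .
\]
By Lemma \ref{interp} the series converges uniformly, and at level $j$ we have $\sum_{Q,a}|\varphi_{Q,a}(x)|\le C2^{-j\xi}$ for all $x$. Round each coefficient at level $j$ toward zero to an integer multiple of $\tau_j2^{j\xi}$. This changes the function by at most $C\sum_j\tau_j\le\tau$.

It remains to count the outcomes. At level $j$ we obtain an integer vector of dimension at most $CW(2^{-j})$ and $\ell^1$ norm at most $CL\tau2^{-j\xi}/\tau_j$. Put $h=|j-j_0|$. These two quantities are at most
\[
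\begin{array}{lll}
CW_02^{-h(d-1)} & \text{and}\quad CW_02^{h\xi}(1+h)^2 & \text{if } j\le j_0,\\[2pt]
CW_02^{hd} & \text{and}\quad CW_02^{-h\xi}(1+h)^2 & \text{if } j>j_0.
\end{array}
\]
So one of them is at most $X=CW_02^{-ch}$ and the other is at most $X'=CW_02^{Ch}$. The number of integer vectors of dimension $q$ and $\ell^1$ norm at most $q'$ is at most $2^{\min(q,q')}\binom{q+q'}{q}$. The logarithm of the number of outcomes at level $j$ is therefore at most
\[
X\log\big(2e(1+X'/X)\big)\le CW_0(1+h)2^{-ch}.
\]
The sum over $j$ is at most $CW_0$.

(ii) Call a cube of side $2^{-j}$ heavy if $|\nu|(Q)>\tau_j2^{j\xi}$. The number of heavy cubes at level $j$ is bounded by each of the two quantities above, so there are at most $CW_0$ in all. Starting from $\Omega$, subdivide heavy cubes until none remains. This partitions $\Omega$ into at most $CW_0$ cubes.

On each of these cubes, apply Carath\'eodory's theorem to the positive and negative parts of $\nu$. It replaces each part by a positive measure on at most $M^d$ of its atoms that gives the same integral to every $L_{Q,a}$, and so has the same mass. Let $\bar\nu$ be the resulting signed measure. By Lemma \ref{interp}, a cube $Q$ of side $2^{-j}$ contributes at most $C\tau_j(1+2^j\dist(x,Q))^{-d-1}$ to $|k*(\nu-\bar\nu)(x)|$. The total is at most $C\sum_j\tau_j\le\tau$.
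\end{proof}

\begin{prop}\label{entropy}
Let $0<\eps\le1$ and $A\ge1$. Then $\G(A)$ can be covered by $e^{CAN}$ balls of radius $1/32$ in the supremum norm. Every $k*\nu\in\G(A)$ is within $1/32$ of an expansion on at most $CAN$ atoms of $\nu$.
\end{prop}

\begin{proof}
Let $t_q=2^q\eps$ for $q=0,1,\dots$, stopping as soon as $t_q\ge\sqrt d$. Let $\nu_0$ be the restriction of $\nu$ to $S_{t_0}$, and $\nu_q$ its restriction to $S_{t_q}\setminus S_{t_{q-1}}$. By \eqref{class}, $\nu_q$ has total variation at most $2A/(\eps t_q)$. Apply Lemma \ref{layer} to $\nu_q$ with
\[
\tau=\frac1{64(q+1)^2},\qquad L=L_q=\frac{CA(q+1)^2}{\eps t_q}.
\]
The values of $\tau$ sum to less than $1/32$. So it suffices to show that the values of $\Phi$ sum to at most $CAN$. First,
\[
\sum_qL_q^{p_1}\le CA\eps^{-2p_1}\sum_q(q+1)^22^{-qp_1}\le CAN .
\]
Second, there are $O(\log(2/\eps))$ layers and $\eps\le t_q\le2\sqrt d$, so
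\[
\sum_qt_q^{1-p_2}L_q^{p_2}\le CA\log^3(2/\eps)\,\max\{\eps^{-p_2},\eps^{-(3p_2-1)}\}.
\]
Both exponents on the right are strictly smaller than $2p_1$. Indeed $p_2<2p_1$ because $d\ge2$, and
\[
2p_1-(3p_2-1)=\frac{(2s-3)(2s-d)}{2s(2s-1)}>0 .
\]
So the second sum is also at most $CAN$.
\end{proof}

For the third step, let $y_\ell(x)=1$ on $U_\ell$ and $y_\ell(x)=-1$ elsewhere.

\begin{lem}\label{general}
With probability at least $1-e^{-N}$, for all $A\ge1$, $g\in\G(A)$, $b\in\R$ and $\ell$,
\[
P\big(y_\ell\cdot(g-b)\le\tfrac18\big)\le2P_n\big(y_\ell\cdot(g-b)\le\tfrac14\big)+CAN/n .
\]
\end{lem}

\begin{proof}
We may assume that $A$ is an integer. Since $|g|\le k(0)A/\eps^2$, we may also assume that $|b|\le k(0)A/\eps^2+1$. Choose $g'$ from the cover in Proposition \ref{entropy} and $b'\in\frac1{32}\mathbf Z$, within $1/32$ of $g$ and $b$ respectively. The set $F=\{y_\ell\cdot(g'-b')\le3/16\}$ lies between the two sets in the statement.

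For each $A$ there are at most $e^{C'AN}$ such sets $F$. If $P(F)\ge8(C'+2)AN/n$, then by the Chernoff bound the event $P_n(F)<P(F)/2$ has probability at most $e^{-(C'+2)AN}$. A union bound over $F$ and $A$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{tube} and the Chernoff bound, $P_n(S_{5C_0\eps})\le C\eps$ except with probability $e^{-n\eps}\le e^{-N}$. We work on this event and on the event of Lemma \ref{general}. Neither involves the labels.

Take $g^*=u/\eps$. A pair has nonzero loss only if $u(x_i)-u(x_j)<\eps$. By \eqref{pair}, both of its points then lie in $S_{5C_0\eps}$, and its loss is at most $3$. Hence $R_n(g^*)\le C\eps^2=C\lambda/\eps^2$. Lemma \ref{dual} gives $\hat g_\lambda\in\G(C)$ and $R:=R_n(\hat g_\lambda)\le C\eps^2$.

Fix $\ell$ and put $\kappa=\lfloor n\sqrt{3R}\rfloor+1\le Cn\eps$. We claim that some threshold has fewer than $2\kappa$ violations. If fewer than $\kappa$ points have $Y_i\ge\ell$, or fewer than $\kappa$ have $Y_i<\ell$, an extreme threshold will do. Otherwise let $v$ be the $\kappa$th smallest value of $\hat g_\lambda$ on the first group and $v'$ the $\kappa$th largest on the second. If $v-v'\le2/3$, then $R\ge\kappa^2/(3n^2)>R$. So $v-v'>2/3$, and the threshold $(v+v')/2$ proves the claim.

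Thus $b_\ell$ has at most $Cn\eps$ violations. Also $y_{i\ell}=y_\ell(x_i)$ unless $x_i\in S_{C_0\eps}$. Lemma \ref{general} and $N\le n\eps$ now give
\[
P\big(y_\ell\cdot(\hat g_\lambda-b_\ell)\le1/8\big)\le C\eps .
\]
This bounds the error of every function within $1/8$ of $\hat g_\lambda$. That includes $\hat g_\lambda$ itself and the pruned expansion from Proposition \ref{entropy}.
\end{proof}

\subsection{A Matching Lower Bound}

In this subsection and in Section \ref{sec:hard} we take $\eps=\eps_n$ and $r=\eps^{1/\gamma}$. Then
\begin{equation}\label{scales}
N=n\eps=r^{1-d},\qquad Nr^{-\xi}=\eps^{-2},\qquad \eps/r=r^{\gamma-1}\to0 .
\end{equation}
Here $\eps$ is the width of a band around $\Gamma$, and $r$ is the spacing of the sample points in that band.

For a cube $Q$, let $|v|_{s,Q}$ be the usual seminorm of order $s$. If $s$ is an integer, it is the $L^2(Q)$ norm of the derivatives of order $s$. If $s=q+\beta$ with $q$ an integer and $0<\beta<1$, then
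\[
|v|_{s,Q}^2=\int_Q\int_Q\frac{|\nabla^qv(x)-\nabla^qv(y)|^2}{|x-y|^{d+2\beta}}\,dx\,dy .
\]
Fix a smooth function $0\le\psi\le1$ that is supported in $B(0,1)$ and equals one on $B(0,1/2)$. If $\rho_j\le1$, $|w_j|\le1$ and the balls $B(z_j,2\rho_j)$ are disjoint, then
\begin{equation}\label{bumps}
\Big\|\sum_jw_j\,\psi\Big(\frac{\cdot-z_j}{\rho_j}\Big)\Big\|^2\le C\sum_j\rho_j^{-\xi}.
\end{equation}
For derivatives of integer order this follows by scaling. In the double integral, the pairs inside one ball $B(z_j,2\rho_j)$ contribute at most $C\rho_j^{-\xi}$, again by scaling. If $v$ denotes the sum in \eqref{bumps}, the remaining pairs contribute at most $C\sum_j\rho_j^{-2\beta}\int_{B(z_j,\rho_j)}|\nabla^qv|^2\le C\sum_j\rho_j^{-\xi}$.

The next argument is the classical one of \cite{KT}. The point to check is that its alternatives are regular in our sense.

\begin{thm}\label{minimax}
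Let $P$ be uniform, let $m=2$, and let $C_0$ and $n$ be large enough. For every estimator $\hat U$ based on exact labels, there is a regular $U_1$ with $\E P(\hat U\triangle U_1)\ge c\eps_n$.
\end{thm}

\begin{proof}
Choose between $cN$ and $CN$ points $z_j$ on $\{x_d=1/2\}$ such that the balls $B(z_j,2r)$ are disjoint and lie in $\Omega$. Let $u_0\in H$ equal $x_d-1/2$ on $\Omega$. For $w_j\in\{0,1\}$, put $c_1=0$ and
\[
u=u_0+\eps\sum_jw_j\psi\big((\cdot-z_j)/r\big).
\]
By \eqref{scales} and \eqref{bumps}, $\|u\|\le C$ and $\|\nabla(u-u_0)\|_\infty\to0$. So all these sets are regular with one constant $C_0$.

The bit $w_j$ affects the labels only on a set $F_j\subset B(z_j,r)$, whose volume is of order $\eps r^{d-1}=1/n$. Draw the bits independently and uniformly. With probability at least $c$, the set $F_j$ contains no sample point. On that event every estimator is wrong on half of $F_j$ on average. Summing over $j$ gives $cN/n=c\eps_n$.
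\end{proof}

\section{The Learning Curve of the Hard-Margin Machine}\label{sec:hard}

Theorem \ref{minimax} concerns the worst case. One might expect a hyperplane to be learned faster than a boundary with bumps at scale $r$. For the hard-margin machine it is not.

\begin{thm}\label{hard}
Let $d\ge3$ and $0<\xi<d-1$. Let $(U_\ell)$ be regular and let the labels be exact.
\begin{itemize}
\item[(i)] $\E\,\err(\hat g_0)\le C\eps_n$. The same bound holds after pruning to an expected number $Cn\eps_n$ of support vectors.
\item[(ii)] Suppose that near some interior point of $\Omega$, the set $\Gamma_1$ is a $C^\infty$ hypersurface separating $U_1$ from its complement, and $f_0$ is bounded away from zero. Then, for large $n$,
\[
\E\inf_{b\in\R}P\big(\{\hat g_0>b\}\triangle U_1\big)\ge c\eps_n .
\]
If $m=2$, the expected number of support vectors is at least $cn\eps_n$. In this part $c$ may depend on $\Gamma_1$ and $f_0$.
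\end{itemize}
\end{thm}

For example, the hard-margin SVM with the Laplace kernel has expected error of order exactly $n^{-d/(3d-2)}$ in every dimension $d\ge3$. Both parts rest on a bound for the norm of the solution.

\begin{lem}\label{norm}
Under the hypotheses of Theorem \ref{hard}, $\E\|\hat g_0\|^2\le C/\eps^2$ for large $n$.
\end{lem}

\begin{proof}
Let $I$ be the set of $i$ with $|u(x_i)-c_\ell|\le\eps$ for some $\ell=\ell(i)$. For large $n$ this $\ell$ is unique. For $i\in I$, let $4\rho_i$ be the smaller of $r$ and the distance from $x_i$ to the nearest other $x_j$ with $j\in I$. Put
\[
g^*=\frac u\eps+\frac12\sum_{i\in I}y_{i\ell(i)}\,\psi\Big(\frac{\cdot-x_i}{\rho_i}\Big).
\]
The second term is bounded by $1/2$ in absolute value, and it equals $y_{i\ell(i)}/2$ at $x_i$ for $i\in I$. Hence $y_{i\ell}(g^*(x_i)-c_\ell/\eps)\ge1/2$ for all $i$ and $\ell$. So $R_n(g^*)=0$ and $\|\hat g_0\|\le\|g^*\|$.

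Condition on $x_i$ with $i\in I$. By (a), \eqref{tube} and \eqref{scales}, for $t\le r$ the probability that $4\rho_i<t$ is at most $Cn\eps t^{d-1}=C(t/r)^{d-1}$. Since $\xi<d-1$, the conditional mean of $\rho_i^{-\xi}$ is at most $Cr^{-\xi}$. Also $\E|I|\le CN$. By \eqref{bumps},
\[
\E\|g^*\|^2\le C\eps^{-2}+CNr^{-\xi}\le C\eps^{-2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}(i)]
Let $B=1+\eps\|\hat g_0\|$, so that $\E B^2\le C$. Lemma \ref{dual} with $\lambda=0$ and $g^*=\hat g_0$ gives $\hat g_0\in\G(CB^2)$. The thresholds have no violations. By Lemma \ref{general}, every function within $1/8$ of $\hat g_0$ has error at most $CB^2\eps$, outside an event of probability $e^{-N}\le C\eps$. By Proposition \ref{entropy}, one such function uses at most $CB^2N$ support vectors. Now take expectations.
\end{proof}

The lower bound comes from the sample points that are very close to the boundary. A function of norm $O(1/\eps)$ is not steep enough to give them a margin unless its decision surface moves. The same norm bound forces the surface to move over a patch of width comparable to $r$.

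\begin{proof}[Proof of Theorem \ref{hard}(ii)]
We use two small parameters $\eta,\theta\in(0,1/2)$, which are fixed below. Constants may depend on $\Gamma_1$ and $f_0$, but not on $\eta$, $\theta$ or $b$.

\emph{Flattening.} Let $\Psi$ be a smooth diffeomorphism from a neighborhood of $Z=[-1,1]^d$ into the region where $f_0$ is bounded below. Choose it to map $\{z_d>0\}$ into $U_1$ and $\{z_d<0\}$ into the complement. We identify sample points with their preimages, and put $G=\hat g_0\circ\Psi-b$. By Lemma \ref{norm}, $\|\hat g_0\|\le C/\eps$ with probability at least $3/4$. On this event, for every $b$,
\begin{equation}\label{energy}
|G|_{s,Z}^2\le C/\eps^2,\qquad
\sup_{|t|<1}\int_{[-1,1]^{d-1}}|\partial_dG(z',t)|^2\,dz'\le C/\eps^2 .
\end{equation}
The second bound is the trace theorem for $\partial_dG\in H^{s-1}(Z)$, which applies because $s-1>1/2$.

\emph{Choice of cubes.} Take between $cN$ and $CN$ disjoint cubes of side $r$ in $Z$, centered on $\{z_d=0\}$. The upper slab of such a cube is the part of the concentric cube of side $r/2$ where $0<z_d<\eta\eps$. The lower slab is its mirror image. Each slab has probability of order $\eta/n$. The events that different slabs are occupied are negatively correlated. By Chebyshev's inequality, with probability tending to one, at least $c\eta N$ upper slabs and at least $c\eta N$ lower slabs contain a sample point.

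Fix any $b$. Since $R_n(\hat g_0)=0$, we have $|G|\ge1/2$ at all sample points on at least one side of $\{z_d=0\}$. So at least $c\eta N$ cubes have a slab containing a point $z$ with $|G(z)|\ge1/2$. By \eqref{scales} and \eqref{energy},
\[
\sum_Q|G|_{s,Q}^2\le CNr^{-\xi},\qquad
\sum_Qr^{-d}\int_Q|\partial_dG|^2\le CN/\eps^2 .
\]
Hence at least half of those cubes also satisfy
\begin{equation}\label{good}
|G|_{s,Q}^2\le\frac{Cr^{-\xi}}{\eta},\qquad
r^{-d}\int_Q|\partial_dG|^2\le\frac{C}{\eta\eps^2}.
\end{equation}

\emph{The error in one cube.} Fix such a cube $Q$ and its point $z=(z',z_d)$. Let $Q'\subset Q$ be the cube of side $\theta r$ centered at $(z',0)$. We use the following consequence of the Bramble--Hilbert lemma \cite{DS} and the Sobolev embedding. On a cube of side $\rho$, a function is uniformly within $C\rho^{s-d/2}$ times its seminorm of some polynomial of degree less than $s$. This gives polynomials $\pi,\pi'$ with
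\[
|G-\pi|\le C\eta^{-1/2}\ \text{ on }Q,\qquad
|G-\pi'|\le C\eta^{-1/2}\theta^{\xi/2}\ \text{ on }Q' .
\]
On polynomials of bounded degree, $r\sup_Q|\partial_d\pi|$ is comparable to the mean of $|\pi(\cdot+re_d/2)-\pi|$ over the lower half of $Q$, because these two seminorms vanish on the same subspace. So \eqref{good} gives $\sup_Q|\partial_d\pi|\le C\eta^{-1/2}(1/\eps+1/r)$. Markov's inequality for polynomials, applied to $\pi'-\pi$ on $Q'$, then gives
\[
\sup_{Q'}|\partial_d\pi'|\le C\eta^{-1/2}\Big(\frac1\eps+\frac1{\theta r}\Big)\le\frac{C_1}{\eta^{1/2}\eps},
\]
once $n$ is so large that $\eps\le\theta r$.

Now fix $\eta$ with $C_1\eta^{1/2}\le1/16$. Then fix $\theta$ so that $|G-\pi'|\le1/32$ on $Q'$. The polynomial $\pi'$ changes by at most $1/16$ along any vertical segment of length $\eta\eps$ in $Q'$. Thus $|\pi'(z',0)|\ge1/2-1/32-1/16>1/4$. Apply Markov's inequality near a point where $|\pi'|$ is largest on $Q'\cap\{z_d=0\}$. It shows that $|\pi'|\ge1/8$ on a subset $V$ of that section with area at least $c(\theta r)^{d-1}$.

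On the vertical segment $|z_d|<\eta\eps$ through any point of $V$ we have $|\pi'|\ge1/16$, so $G$ has constant sign there. The true label changes sign at $z_d=0$. So half of the segment is misclassified. Adding up over the cubes, the misclassified set has probability at least
\[
c\,\eta N\cdot(\theta r)^{d-1}\cdot\eta\eps=c\,\eta^2\theta^{d-1}\eps .
\]
This holds for all $b$ at once, with probability at least $1/2$ for large $n$. The error bound follows.

\emph{Support vectors.} Let $m=2$ and use the midpoint threshold. We apply the leave-one-out argument \cite{Vap} to $n+1$ points. Both classes are present except with exponentially small probability. In that case, deleting a point that is not a support vector changes neither $\hat g_0$ nor the midpoint, so the deleted point is classified correctly. By exchangeability, the expected number of support vectors is at least $(n+1)c\eps_n-o(1)$.
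\end{proof}

\section{Rank-Based Anomaly Detection Algorithm}\label{sec:algo}

\subsection{Anomaly Detection Algorithm}

The following is the rankAD procedure of \cite{RSQ} with three changes. It uses a Mat\'ern kernel, it chooses the thresholds by \eqref{viol}, and it prunes the ranker.

\medskip
\noindent\rule{\linewidth}{0.8pt}

\noindent\textbf{Algorithm 1: Pruned rankAD}

\noindent\textbf{1. Input:} Nominal points $x_1,\dots,x_n$, levels $0<\alpha_1<\dots<\alpha_{m-1}<1$, a number of neighbors $K$, and an accuracy $\eps$.

\noindent\textbf{2. Training Stage:}

\noindent(a) Let $R_i$ be the distance from $x_i$ to its $K$th nearest neighbor. Put $\hat p_i=\frac1n\#\{j:R_j\ge R_i\}$ and $Y_i=\#\{\ell:\hat p_i>\alpha_\ell\}$.

\noindent(b) Solve \eqref{svm} with $\lambda=\eps^4$, and choose the $b_\ell$ by \eqref{viol}.

\noindent(c) Replace $\hat g_\lambda$ by a short expansion $\bar g$ on its support vectors with $\|\bar g-\hat g_\lambda\|_\infty\le1/32$ (see Remark 1).

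\noindent\textbf{3. Testing Stage:} Accept $x\in\Omega$ at level $\alpha_\ell$ if $x\in\hat U_\ell=\{\bar g>b_\ell\}\cap\Omega$.

\noindent\rule{\linewidth}{0.8pt}
\medskip

\noindent{\bf Remark 1:}
Step (c) needs no knowledge of $\Gamma$. One may take a shortest expansion within $1/32$ of $\hat g_\lambda$, and Theorem \ref{knn} refers to this choice. The theorem bounds the length of that expansion, not the time needed to find it.

\medskip
\noindent{\bf Remark 2:}
Step (b) may be run on only the first $\lceil N(\eps)/\eps\rceil$ labelled points. Theorem \ref{main} applies to that subsample, so the guarantees below are unchanged.

\subsection{False Alarm Control and Minimum Volume Sets}

Assume that $f_0$ is positive and $C^2$ on $\Omega$. Let $h_\ell$ satisfy $P(f_0\le h_\ell)=\alpha_\ell$, so that $U_\ell=\{f_0>h_\ell\}$ is the minimum volume set of mass $1-\alpha_\ell$. Assume that $f_0<h_1$ on $\partial\Omega$ and that $\nabla f_0\ne0$ on each set $\{f_0=h_\ell\}$. Finally, assume that $(U_\ell)$ is regular with a Lipschitz function $u$. One can take $u=f_0$ if $f_0$ extends to an element of $H$, but it is enough that the $m-1$ boundaries are smooth. Constants may now depend on $f_0$, $u$ and the $\alpha_\ell$.

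\begin{thm}\label{knn}
Suppose $\delta_n=\sqrt{(\log n)/K}+(K/n)^{2/d}\to0$. There is a constant $C_2$ such that the following holds for large $n$ and $C_2\delta_n\le\eps\le1$. With probability at least $1-C/n-2e^{-N(\eps)}$, the function $\bar g$ has at most $C\eps^{-(d-1)/\gamma}$ terms, and for every $\ell$,
\[
\big|P(\Omega\setminus\hat U_\ell)-\alpha_\ell\big|\le C\eps,\qquad
\mathrm{Vol}(\hat U_\ell\triangle U_\ell)\le C\eps .
\]
\end{thm}

\begin{proof}
For $h$ in a fixed compact subset of $(\max_{\partial\Omega}f_0,\infty)$, let $r_h$ be the radius of a ball of volume $K/(nh)$. If $B(x,r_h)\subset\Omega$, Taylor's formula gives
\[
P(B(x,r_h))=\frac K{nh}\Big(f_0(x)+O\big((K/n)^{2/d}\big)\Big).
\]
If the ball meets $\partial\Omega$, then $f_0\le h-c$ on it, so its mass is at most $(1-c)K/n$. Apply the Chernoff bound conditionally on $x_i$. For a large constant $C_3$ and each fixed $h$, with probability at least $1-1/n$ we have, for all $i$,
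\[
f_0(x_i)\ge h+C_3\delta_n\ \Rightarrow\ R_i\le r_h,\qquad
f_0(x_i)\le h-C_3\delta_n\ \Rightarrow\ R_i>r_h .
\]
Take $h=h_\ell+2C_3\delta_n$. A point with $f_0(x_i)\ge h_\ell+3C_3\delta_n$ then has
\[
\hat p_i\ge P_n(f_0\le h_\ell+C_3\delta_n)>\alpha_\ell .
\]
The last inequality holds with probability at least $1-1/n$ by Hoeffding's inequality, since $P(h_\ell<f_0\le h_\ell+t)\ge ct$ for small $t$ and $\delta_n\ge\sqrt{(\log n)/n}$. In the same way, $h=h_\ell-2C_3\delta_n$ shows that $\hat p_i<\alpha_\ell$ whenever $f_0(x_i)\le h_\ell-3C_3\delta_n$.

So a label can be wrong only where $|f_0-h_\ell|\le3C_3\delta_n$. Such points lie within $C\delta_n$ of $\partial U_\ell$. Since $u$ is Lipschitz, the labels are $C_2\delta_n$-accurate. Moreover $\delta_n\ge n^{-2/(d+4)}\ge n^{-1/3}\ge\eps_n$. Theorem \ref{main} and its proof now give the bound on the number of terms and $P(\hat U_\ell\triangle U_\ell)\le C\eps$. Both claims follow, because $f_0$ is bounded below.
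\end{proof}

\subsection{Time Complexity}

Take $K$ of order $n^{4/(d+4)}(\log n)^{d/(d+4)}$ and $\eps=C_2\delta_n$. Then $\eps$ is of order $(\log n/n)^{2/(d+4)}$, the same as the guarantee for the $K$-NN labels themselves. A direct $K$-NN test computes $n$ distances. Algorithm 1 evaluates the kernel
\[
O\Big(n^{\frac4{d+4}\cdot\frac{d-1}{d-1+\xi}}\Big)
\]
times. For the Laplace kernel in dimension $10$ this is $O(n^{9/35})$. If the boundaries are $C^\infty$, the exponent can be made arbitrarily small by choosing a smoother kernel.

\section{Conclusions}

Imitating quantized ranks leads to classes that touch but are nearly free of noise. On such classes a max-margin machine with a fixed Mat\'ern kernel concentrates its dual weight at the boundary. As a result it attains the minimax rate for smooth boundaries, and it can be pruned to a size equal in order to their entropy. For $d\ge3$ and $\xi<d-1$, the same rate is the learning curve of the hard-margin SVM on every smooth boundary. These results give a quantitative form of the savings that \cite{RSQ} observed in experiments.

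Several cases are not covered. The kernel in \cite{RSQ} is Gaussian, while the proofs here use finite smoothness. The hard-margin learning curve is not determined for $d=2$ or for $\xi\ge d-1$, although the regularized machine is optimal there whenever $s>3/2$. The upper bounds on size apply after pruning, and for the unpruned solution we prove only a lower bound. Finally, the guarantees concern the $m-1$ false alarm levels used in training.

\end{document}
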